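\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\R}{{\mathbb{R}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Note on Short Complexity Proofs for Structured Non-Smooth Non-Convex Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

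\begin{abstract}
This note gives a short proof of the theorem of Yao, Lin and Yang that a single-loop prox-linear method reaches a nearly $\epsilon$-critical point of a difference of two convex-composite functions in $O(1/\epsilon^2)$ iterations. We exhibit a potential that decreases at every iteration. The outer update changes it by at most a difference of two squares, and the next prox-linear update absorbs the positive square. No smoothness of Moreau envelopes, Lipschitz continuity of proximal mappings or recursion for tracking errors is needed. The proof covers all the original parameter choices and allows a larger step size. We also prove the companion $O(1/(\delta\epsilon^2))$ bound for an outer function with an easy proximal mapping, and correct one constant in its statement.
\end{abstract}

\section{Introduction}
We revisit two problems studied by Yao, Lin and Yang \cite{YLY}. The first is
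\begin{equation}\label{eqn:prob1}
    \min_{x\in\R^d} f(x):=h(g(x)),
\end{equation}
with a smooth map $g:\R^d\to\R^m$ and a Lipschitz function $h:\R^m\to\R$ that need not be smooth or convex. Theorem~4.7 of \cite{YLY} states that their smoothing compositional gradient method (SCGM) reaches a $(\delta,\epsilon)$-stationary point of \eqref{eqn:prob1} in $O(1/(\delta\epsilon^2))$ iterations. The second is the difference-of-convex (DC) problem
\begin{equation}\label{eqn:prob2}
    \min_{x\in\R^d} f(x):=f_2(x)-f_1(x),\qquad f_i:=h_i\circ g_i,
\end{equation}
with convex Lipschitz $h_i$ and smooth $g_i$. Theorem~5.8 of \cite{YLY} states that their prox-linear approximate gradient method (PAGM) reaches a nearly $\epsilon$-critical point of \eqref{eqn:prob2} in $O(1/\epsilon^2)$ iterations. Most of the analysis in \cite{YLY} is devoted to this second theorem.

The main result of this note is a simpler proof of that theorem (Section~\ref{sec:dc}). The original proof treats PAGM as an inexact gradient method for a difference of Moreau envelopes. It combines the smoothness of the envelopes, a contraction estimate for the prox-linear step and the Lipschitz continuity of the proximal mappings. Repeated use of Young's inequality then yields two coupled error recursions, which are weighted against a descent inequality. We replace all of this by two short lemmas on function values, whose sum telescopes. The algorithm, its output and the notion of criticality are unchanged.

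In addition, Section~\ref{sec:comp} proves the bound for SCGM, so that both results of \cite{YLY} are covered. The constant printed in \cite[Theorem~4.7]{YLY} is valid for small $\delta$ but can fail for large $\delta$, and we give a condition that works for every $\delta$. Sections~\ref{sec:comp} and~\ref{sec:dc} can be read independently.

\section{Related Works}
\textbf{Smoothing the outer function.} For linear $g$, methods that replace $h$ by its Moreau envelope appear in \cite{LPT,BW}. Zhang, Marumo, Pong and Takeda \cite{ZMPT} allow nonlinear $g$ and obtain the $O(1/(\delta\epsilon^2))$ complexity for a more general model. The expansion used in Section~\ref{sec:comp} is the one in their Lemma~3.1, and we claim no novelty for it.

\textbf{Single-loop methods for DC problems.} Sun and Sun \cite{SS} apply gradient methods to a difference of Moreau envelopes. Their inexact method computes the proximal point of the subtracted function exactly. Hu, Qi, Lu and Yang \cite{HQLY} approximate both proximal points by single steps and bound the errors recursively, and \cite{YLY} adapts this analysis to prox-linear steps. Other algorithms for compositions of DC functions with smooth maps are studied in \cite{LHP,JPX}. We know of no proof of the PAGM theorem other than the one in \cite{YLY}.

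\textbf{Potential functions.} Our potential \eqref{eqn:V} is that of \cite[Eq.~(14)]{SS} plus the optimality gap of the proximal subproblem that \cite{SS} solves exactly. Adding such gaps is an established device for primal-dual and min-max methods \cite{ZL,YKH,ZXSL,YOLH}, where the change in a value function is estimated through its smoothness. The step we have not found in earlier work is Lemma~\ref{lemma:outer}. It uses the proximal point of the \emph{new} center, which makes a smoothness estimate unnecessary.

\textbf{Prox-linear method.} The two-sided model bound in Lemma~\ref{lemma:inner} and the weak convexity of $f_i$ are standard \cite[Lemmas~3.2 and~4.2]{DP}. Comparing a step with a point on the segment to the minimizer is an argument of Nesterov \cite{Nes}, extended to general surrogates by Mairal \cite{Mai}. We prove what we need from these works.

\section{Notations and Preliminaries}
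Norms are Euclidean, $B$ is the closed unit ball, and $\nabla g(x)\in\R^{m\times d}$ is the Jacobian of $g$. We write $\partial\varphi$ for the limiting subdifferential of $\varphi$, which contains all Fr\'echet subgradients. For $\mu>0$, the Moreau envelope and the proximal mapping of $\varphi$ are
\begin{equation*}
    \varphi_\mu(z):=\min_y\Big\{\varphi(y)+\frac{1}{2\mu}\|y-z\|^2\Big\},\qquad
    \prox_{\mu\varphi}(z):=\argmin_y\Big\{\varphi(y)+\frac{1}{2\mu}\|y-z\|^2\Big\}.
\end{equation*}

We use three textbook facts. First, if $\nabla g$ is $\beta$-Lipschitz in the operator norm, then
\begin{equation}\label{eqn:taylor}
    \|g(y)-g(x)-\nabla g(x)(y-x)\|\le\frac{\beta}{2}\|y-x\|^2.
\end{equation}
Second, a function $F:\R^d\to\R$ that is $c$-strongly convex with $c>0$ has a unique minimizer $p$, and
\begin{equation}\label{eqn:growth}
    F(x)-F(p)\ge\frac{c}{2}\|x-p\|^2.
\end{equation}
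Third,
\begin{equation}\label{eqn:fermat}
    p\in\prox_{\mu\varphi}(z)\quad\Longrightarrow\quad \xi:=\mu^{-1}(z-p)\in\partial\varphi(p),
\end{equation}
because the minimality of $p$ reads $\varphi(y)\ge\varphi(p)+\langle\xi,y-p\rangle-\frac{1}{2\mu}\|y-p\|^2$ for all $y$. If $\varphi$ is $L$-Lipschitz, taking $y=p+s\xi$ with $s\downarrow0$ also gives $\|\xi\|\le L$.

\section{Outer Function with Easy Proximal Mapping}\label{sec:comp}
This section treats \eqref{eqn:prob1} in the following setting.
\begin{assumption}\label{asm:comp}
The data of \eqref{eqn:prob1} have these properties.
\begin{itemize}
    \item[1.] $h$ is $L_h$-Lipschitz, $h\ge\underline h$ for some $\underline h\in\R$, and a point of $\prox_{\mu h}(\cdot)$ can be computed.
    \item[2.] $g$ is $L_g$-Lipschitz and differentiable, and $\nabla g$ is $\beta$-Lipschitz.
\end{itemize}
\end{assumption}
A bound $\|g(\cdot)\|\le C_g$ is also imposed in \cite{YLY}. We need it only to compare constants.

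\subsection{Targeted solution}
Let $\partial h(u+\delta B)$ be the convex hull of the union of the sets $\partial h(v)$ over $v\in u+\delta B$.
\begin{definition}[Definition 4.5 in \cite{YLY}]
A random point $x$ is \emph{stochastic $(\delta,\epsilon)$-stationary} for \eqref{eqn:prob1} when $\E\big[\dist\big(0,\nabla g(x)^\top\partial h(g(x)+\delta B)\big)\big]\le\epsilon$.
\end{definition}

\subsection{Algorithm and convergence analysis}
Algorithm~\ref{alg:scgm} is SCGM, with its quadratic subproblem solved in closed form.

\begin{algorithm}[ht]
\caption{SCGM \cite{YLY}}\label{alg:scgm}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_1$, a positive integer $K$, and $\mu,\gamma>0$.
\For{$k=1,\dots,K$}
\State Pick any $v_k\in\prox_{\mu h}(g(x_k))$ and set $\lambda_k=\mu^{-1}(g(x_k)-v_k)$, $d_k=\nabla g(x_k)^\top\lambda_k$
\State $x_{k+1}=x_k-\gamma^{-1}d_k$
\EndFor
\State \textbf{return} $x_\tau$, where $\tau$ is uniform on $\{1,\dots,K\}$
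\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scgm}
Under Assumption~\ref{asm:comp}, put $\mu=\frac{\delta}{2L_h}$, $\Delta:=f(x_1)-\underline h$ and
$R:=\min\big\{\delta/2,\sqrt{2\mu(\sup f-\underline h)}\big\}$. Let $C>0$ satisfy
\begin{equation}\label{eqn:C}
    3C\ge L_g^2+\beta R.
\end{equation}
If $\gamma=\frac{2C}{\mu}$ and $K\ge\frac{16L_hC\Delta}{\delta\epsilon^2}$, then Algorithm~\ref{alg:scgm} returns a stochastic $(\delta,\epsilon)$-stationary point.
\end{theorem}
\begin{proof}
By \eqref{eqn:fermat}, $\lambda_k\in\partial h(v_k)$ and $\|\lambda_k\|\le L_h$. Also $\underline h+\frac{1}{2\mu}\|g(x_k)-v_k\|^2\le h_\mu(g(x_k))\le f(x_k)$. Hence $\|g(x_k)-v_k\|=\mu\|\lambda_k\|\le R\le\delta$. Put $w:=g(x_{k+1})-g(x_k)$ and use $v_k$ as a trial point in the minimum defining $h_\mu(g(x_{k+1}))$. With \eqref{eqn:taylor}, this gives
\begin{align*}
    h_\mu(g(x_{k+1}))-h_\mu(g(x_k))&\le\langle\lambda_k,w\rangle+\frac{\|w\|^2}{2\mu}\\
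    &\le\langle d_k,x_{k+1}-x_k\rangle+\frac{\beta R+L_g^2}{2\mu}\|x_{k+1}-x_k\|^2\le-\frac{\|d_k\|^2}{4\gamma},
\end{align*}
where the last step uses $\frac{\beta R+L_g^2}{2\mu}\le\frac{3\gamma}{4}$. Since $\underline h\le h_\mu\le h$, summing over $k$ yields $\E\|d_\tau\|^2\le4\gamma\Delta/K\le\epsilon^2$. The claim follows because $d_\tau\in\nabla g(x_\tau)^\top\partial h(g(x_\tau)+\delta B)$.
\end{proof}

\begin{remark}
Theorem~4.7 of \cite{YLY} is this statement with $C=L_g^2+\beta C_g+C_vL_g$, where $C_v:=C_g+\sqrt{2\mu(\sup f-\underline h)}\ge R$. That value satisfies \eqref{eqn:C} whenever $\delta\le6C_g$ or $\beta\le3L_g$. Its last term appears to be a slip for $C_v\beta$, and with this change \eqref{eqn:C} always holds.

Some change is necessary. Take $h(y)=\min\{|y+4|,10\}$, $g(x)=a\sin(\omega x)$, $a=1/20$ and $\delta=2$. Then $L_h=\mu=1$, $\underline h=0$, $C_g=a$, $L_g=a\omega$ and $\beta=a\omega^2$, and $C_v$ does not depend on $\omega$. We always have $\lambda_k=1$, so the printed constant gives
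\begin{equation*}
    \omega x_{k+1}=\omega x_k-\frac{\cos(\omega x_k)}{4a+2C_v/\omega}.
\end{equation*}
As $4a<1/\pi$, we can choose $\omega>0$ to make the denominator $1/\pi$. From $x_1=0$, the values $\omega x_k$ then alternate between $0$ and $-\pi$. Since $\partial h(g(x_k)+\delta B)=\{1\}$, the stationarity measure equals $a\omega$ at every iterate.
\end{remark}

\section{Difference-of-Convex Outer Function}\label{sec:dc}
We now turn to \eqref{eqn:prob2}.
\begin{assumption}\label{asm:dc}
The data of \eqref{eqn:prob2} have these properties for $i=1,2$.
\begin{itemize}
    \item[1.] $h_i:\R^m\to\R$ is convex and $L$-Lipschitz, and the subproblems in Algorithm~\ref{alg:pagm} can be solved exactly.
    \item[2.] $g_i:\R^d\to\R^m$ is differentiable, and $\nabla g_i$ is $\beta$-Lipschitz.
    \item[3.] $\inf f>-\infty$.
\end{itemize}
\end{assumption}
In place of item 3, \cite{YLY} assumes $\|g_i(\cdot)\|\le C_g$. That is stronger, since it gives $|f_i(\cdot)-h_i(0)|\le LC_g$. As in \cite{YLY}, we put $\rho:=L\beta$ and fix $\mu,t>0$ with
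\begin{equation}\label{eqn:param}
    c:=\mu^{-1}-\rho>0,\qquad t^{-1}\ge\mu^{-1}+\rho.
\end{equation}
In particular, $t\le\mu$ and $tc\le1$. Assumption~\ref{asm:dc} and \eqref{eqn:param} are in force throughout this section.

\subsection{Targeted solution}
\begin{definition}[Definition 5.3 in \cite{YLY}]\label{def:critical}
A random point $x$ is \emph{stochastic nearly $\epsilon$-critical} for \eqref{eqn:prob2} when there are random points $x',x''$ and subgradients $\xi_1\in\partial f_1(x')$, $\xi_2\in\partial f_2(x'')$ for which $\E\|x-x'\|$, $\E\|x-x''\|$ and $\E\|\xi_1-\xi_2\|$ are all at most $\epsilon$.
\end{definition}
Our $x'$ and $x''$ will be proximal points with a common center $z$. Write
\begin{equation*}
    F_i(x,z):=f_i(x)+\frac{1}{2\mu}\|x-z\|^2,\qquad x_i^*(z):=\argmin_xF_i(x,z),\qquad f_{i,\mu}(z)=\min_xF_i(x,z).
\end{equation*}
Lemma~\ref{lemma:inner} below shows that $x_i^*(z)$ exists and is unique.

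\subsection{Algorithm and convergence analysis}
In each iteration, PAGM takes one prox-linear step on each $F_i(\cdot,z^k)$ and then moves the center $z^k$.

\begin{algorithm}[ht]
\caption{PAGM \cite{YLY}}\label{alg:pagm}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_1^1,x_2^1,z^1$, a positive integer $K$, and $t,\mu,\gamma>0$.
\For{$k=1,\dots,K$}
\For{$i=1,2$}
\State $x_i^{k+1}=\argmin\limits_y\big\{h_i\big(g_i(x_i^k)+\nabla g_i(x_i^k)(y-x_i^k)\big)+\frac1\mu\langle x_i^k-z^k,y-x_i^k\rangle+\frac{1}{2t}\|y-x_i^k\|^2\big\}$
\EndFor
\State $z^{k+1}=z^k-\gamma\mu^{-1}(x_1^{k+1}-x_2^{k+1})$
\EndFor
\State \textbf{return} $x_1^{\tau+1}$, where $\tau$ is uniform on $\{1,\dots,K\}$
\end{algorithmic}
\end{algorithm}

We measure progress by the potential
\begin{equation}\label{eqn:V}
    V(x_1,x_2,z):=F_1(x_1,z)+F_2(x_2,z)-2f_{1,\mu}(z).
\end{equation}
Since $2f_{1,\mu}(z)\le F_1(x_1,z)+F_1(x_2,z)$, it is bounded below:
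\begin{equation}\label{eqn:lower}
    V(x_1,x_2,z)\ge F_2(x_2,z)-F_1(x_2,z)=f(x_2)\ge\inf f.
\end{equation}
The next two lemmas describe how the two kinds of update affect $V$.

\begin{lemma}[Prox-linear update]\label{lemma:inner}
For $i=1,2$ and every $z$, the function $F_i(\cdot,z)$ is $c$-strongly convex. Moreover,
\begin{equation*}
    F_i(x_i^{k+1},z^k)\le F_i(x_i^k,z^k)-\frac{tc^2}{2}\|x_i^k-x_i^*(z^k)\|^2.
\end{equation*}
\end{lemma}
\begin{proof}
Let $F:=F_i(\cdot,z)$. For each $x$, define the convex function
\begin{equation*}
    \ell_x(y):=h_i\big(g_i(x)+\nabla g_i(x)(y-x)\big)+\frac{1}{2\mu}\|x-z\|^2+\frac1\mu\langle x-z,y-x\rangle.
\end{equation*}
By \eqref{eqn:taylor}, $F(y)-\ell_x(y)$ differs from $\frac{1}{2\mu}\|y-x\|^2$ by at most $\frac\rho2\|y-x\|^2$. Hence \eqref{eqn:param} gives
\begin{equation}\label{eqn:sandwich}
    \ell_x(y)+\frac c2\|y-x\|^2\le F(y)\le\ell_x(y)+\frac{1}{2t}\|y-x\|^2,
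\end{equation}
with equality at $y=x$. So $F$ is the maximum over $x$ of the $c$-strongly convex functions on the left, and is itself $c$-strongly convex.

Now take $z=z^k$, $x=x_i^k$, $p=x_i^*(z^k)$ and $\theta=tc\in(0,1]$. The point $x_i^{k+1}$ minimizes the right side of \eqref{eqn:sandwich}. Comparing it with $y=(1-\theta)x+\theta p$ and using the convexity of $\ell_x$, we get
\begin{equation*}
    F(x_i^{k+1})\le(1-\theta)F(x)+\theta\Big(\ell_x(p)+\frac c2\|p-x\|^2\Big)\le F(x)-\theta\big(F(x)-F(p)\big).
\end{equation*}
The claim follows from \eqref{eqn:growth}.
\end{proof}

\begin{lemma}[Center update]\label{lemma:outer}
For any $x_1,x_2,z$, let $z^+:=z-\gamma\mu^{-1}(x_1-x_2)$ and $p:=x_1^*(z^+)$. Then
\begin{equation*}
    V(x_1,x_2,z^+)-V(x_1,x_2,z)\le\frac{\gamma}{\mu^2}\big(\|x_1-p\|^2-\|x_2-p\|^2\big).
\end{equation*}
\end{lemma}
\begin{proof}
Let $A(w):=F_1(x_1,w)+F_2(x_2,w)-2F_1(p,w)$. Then $A(w)\le V(x_1,x_2,w)$, with equality at $w=z^+$. The terms in $\|w\|^2$ cancel, so $A$ is affine with gradient $\mu^{-1}(2p-x_1-x_2)$. The left side of the claim is therefore at most
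\[
    A(z^+)-A(z)=\frac{\gamma}{\mu^2}\langle x_1+x_2-2p,\,x_1-x_2\rangle=\frac{\gamma}{\mu^2}\big(\|x_1-p\|^2-\|x_2-p\|^2\big).\qedhere
\]
\end{proof}

The positive square in Lemma~\ref{lemma:outer} is the same square that Lemma~\ref{lemma:inner} subtracts in the next iteration. Adding the two lemmas gives the main result.

\begin{theorem}\label{thm:pagm}
Under Assumption~\ref{asm:dc} and \eqref{eqn:param}, put $\Delta:=V(x_1^1,x_2^1,z^1)-\inf f$. If
\begin{equation*}
    0<\gamma\le\frac{tc^2\mu^2}{4}\qquad\text{and}\qquad K\ge\frac{3\max\{1,\mu^2\}\Delta}{\gamma\epsilon^2},
\end{equation*}
then Algorithm~\ref{alg:pagm} returns a stochastic nearly $\epsilon$-critical point of \eqref{eqn:prob2}.
\end{theorem}
\begin{proof}
For the analysis, continue the iteration beyond $K$ and put $V_k:=V(x_1^{k+1},x_2^{k+1},z^k)$. Fix $k\ge1$ and abbreviate $x_i:=x_i^{k+1}$ and $p_i:=x_i^*(z^{k+1})$. Lemma~\ref{lemma:outer}, and Lemma~\ref{lemma:inner} with $tc^2/2\ge2\gamma/\mu^2$, give
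\begin{align*}
    V(x_1,x_2,z^{k+1})-V_k&\le\frac{\gamma}{\mu^2}\big(\|x_1-p_1\|^2-\|x_2-p_1\|^2\big),\\
    V_{k+1}-V(x_1,x_2,z^{k+1})&\le-\frac{2\gamma}{\mu^2}\big(\|x_1-p_1\|^2+\|x_2-p_2\|^2\big).
\end{align*}
Let $S_k:=\|x_1-p_1\|+\|p_1-x_2\|+\|x_2-p_2\|$ be the length of the path $x_1,p_1,x_2,p_2$. Adding the two inequalities, we obtain
\begin{equation*}
    V_k-V_{k+1}\ge\frac{\gamma}{\mu^2}\big(\|x_1-p_1\|^2+\|p_1-x_2\|^2+\|x_2-p_2\|^2\big)\ge\frac{\gamma}{3\mu^2}S_k^2.
\end{equation*}
We have $V_1\le V(x_1^1,x_2^1,z^1)$ by Lemma~\ref{lemma:inner} and $V_{K+1}\ge\inf f$ by \eqref{eqn:lower}. Summing over $k=1,\dots,K$ thus yields
\begin{equation*}
    (\E S_\tau)^2\le\E S_\tau^2\le\frac{3\mu^2\Delta}{\gamma K}\le\min\{1,\mu^2\}\,\epsilon^2.
\end{equation*}
Finally take $k=\tau$, so that $x_1$ is the output. By \eqref{eqn:fermat}, $\xi_i:=\mu^{-1}(z^{\tau+1}-p_i)\in\partial f_i(p_i)$. By the triangle inequality, each of $\|x_1-p_1\|$, $\|x_1-p_2\|$ and $\mu\|\xi_1-\xi_2\|=\|p_1-p_2\|$ is at most $S_\tau$. Hence Definition~\ref{def:critical} holds with $x'=p_1$ and $x''=p_2$.
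\end{proof}

It remains to check that the step size of \cite{YLY} lies in our range.

\begin{corollary}[Theorem 5.8 in \cite{YLY}]
Let $\mu^{-1}>\max\{1,\rho\}$, $t^{-1}\ge\mu^{-1}+\rho$, $L_\mu:=\frac{2}{\mu-\mu^2\rho}$ and
\begin{equation*}
    \gamma=\min\bigg\{\frac{1}{4L_\mu},\sqrt{\frac{t^3c^4\mu^3}{48(1-t^2c^2)}}\bigg\},
\end{equation*}
where the second entry is $+\infty$ if $tc=1$. For any $K\ge3\Delta/(\gamma\epsilon^2)=O(1/\epsilon^2)$, the output of Algorithm~\ref{alg:pagm} is stochastic nearly $\epsilon$-critical, and hence stochastic nearly $2\epsilon$-critical.
\end{corollary}
\begin{proof}
If $tc\ge\frac12$, then $\gamma\le\frac{1}{4L_\mu}=\frac{c\mu^2}{8}\le\frac{tc^2\mu^2}{4}$. If $tc<\frac12$, then $\gamma^2\le\frac{t^3c^4\mu^3}{36}\le\big(\frac{tc^2\mu^2}{6}\big)^2$ because $t\le\mu$. In both cases Theorem~\ref{thm:pagm} applies, with $\max\{1,\mu^2\}=1$.
\end{proof}

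\end{document}
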